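# A CONVERSE TO A STRONG CONVERGENCE THEOREM FOR FAMILIES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Cubiotti and Yao proved a strong convergence theorem for the scheme $x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})T_{n+1}x_n$, where the nonexpansive maps $T_n$ are asymptotically invariant under nonexpansive maps $V_1,\dots,V_N$. They assumed that the space is reflexive and has a weakly sequentially continuous duality mapping. We prove a converse. Let $1<p<\infty$, let $E$ be a smooth plane which is not strictly convex, and let $X$ be any real Banach space. Their theorem is true in $X\oplus_p\mathbb R\oplus_pE$ if and only if $X$ is reflexive and its duality mapping with gauge $t^{p-1}$ is weakly sequentially continuous. In particular, the theorem is false in some uniformly smooth spaces, although it is true in all of them when the $V_k$ commute. For uniformly smooth $Z$, it is true in $L^p([0,1];Z)$ exactly when $Z$ is strictly convex.

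*Mathematics Subject Classification*: 47H09, 47J25, 46B20.

*Key words and phrases*: Halpern iteration, Common fixed point, Duality mapping, Sunny nonexpansive retraction.

## 1. Introduction

The scheme

$$x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})T_{n+1}x_n,\qquad n\ge0, \tag{1}$$

goes back to the 1967 paper of Halpern [7], which treats one map in a Hilbert space. The standard requirements on the parameters are

$$\lambda_n\in(0,1),\qquad \lambda_n\to0,\qquad \sum_{n=1}^\infty\lambda_n=\infty. \tag{2}$$

In 1992 Wittmann [17] obtained strong convergence for one map when $\{\lambda_n\}$ also has bounded variation. In 1997 Shioji and Takahashi [16] carried this over to a class of spaces containing the uniformly smooth ones. In the same year Shimizu and Takahashi [15] showed that (2) alone suffices in a Hilbert space if the $T_n$ are ergodic means of two commuting maps. In 2003 O'Hara, Pillay and Xu [11] isolated the relevant property of these means: there are nonexpansive maps $V_1,\dots,V_N$, no longer required to commute, such that

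$$\lim_{n\to\infty}\ \sup_{x\in B}\|T_nx-V_kT_nx\|=0\quad\text{for every } k \text{ and every bounded subset } B \text{ of the domain}. \tag{3}$$

In 2005 Jung [8] extended their work to uniformly smooth spaces with a weakly sequentially continuous duality mapping. In 2008 Ceng, Cubiotti and Yao [4] required only reflexivity in place of uniform smoothness. We need some terminology to state their result.

**Definition 1.1.** An *admissible system of order $N$* in a Banach space $X$ consists of

- a nonempty closed convex set $C\subset X$;
- nonexpansive self-maps $T_1,T_2,\dots$ and $V_1,\dots,V_N$ of $C$ satisfying (3);
- a sunny nonexpansive retraction $P$ of $C$ onto $D:=\bigcap_{k=1}^N Fix(V_k)$;
- a point $y\in C$ such that $Py\in F:=\bigcap_{n=1}^\infty Fix(T_n)$.

We say that $X$ has *property* $(H_N)$ if the iterates (1) converge strongly to $Py$ for every such system, every $x_0\in C$ and every $\{\lambda_n\}$ satisfying (2).

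**Theorem 1.1** [4, Theorem 3.1]. *A reflexive Banach space with a weakly sequentially continuous duality mapping has $(H_N)$ for every $N$.*

Weak continuity of the duality mapping excludes $L^p[0,1]$ for $p\ne2$, and in related results it can be avoided. For example, O'Hara, Pillay and Xu [12] showed in 2006 that the cyclic form of (1) converges, under suitable conditions, both in the spaces of Theorem 1.1 and in uniformly smooth spaces. In 2018 Aoyama and Toyoda [1] treated sequences of maps in uniformly convex spaces with a uniformly Gâteaux differentiable norm. This suggests the following question:

How far can the assumptions on the space in Theorem 1.1 be relaxed?

We show that they cannot be relaxed at all if the theorem is to survive the addition of three dimensions. Let $1<p<\infty$ and let $E$ be a smooth plane which is not strictly convex. In Section 3 we prove, for an arbitrary Banach space $X$, that

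$$X\oplus_p\mathbb R\oplus_pE\ \text{ has }(H_2)\iff X\text{ is reflexive and }J_p\text{ is weakly sequentially continuous on }X,$$

where $J_p$ is the duality mapping with gauge $t^{p-1}$. When the right side fails, a single example defeats every starting point and every sequence satisfying (2). So no further condition on the parameters can restore convergence. We also show that, among spaces $\mathcal L$ with a normalized $1$-symmetric basis, $\mathcal L(E)$ has $(H_2)$ only for $\mathcal L=\ell^p$, $1<p<\infty$.

In Section 4 we prove that convergence does hold in a uniformly smooth space if the $V_k$ commute or the space is strictly convex. Thus $N=2$ is the least order at which it can fail in such spaces. It also follows that the assumptions of Theorem 1.1 are not necessary for each individual space, and we do not characterize all spaces with $(H_2)$. We do settle the case of $L^p(\mu;Z)$, where $Z$ is uniformly smooth, $\mu$ is $\sigma$-finite and $\dim L^p(\mu)\ge3$. Such a space has $(H_2)$ exactly when it is strictly convex or is covered by Theorem 1.1. To our knowledge, no converse of Theorem 1.1 has been published before.

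## 2. Preliminaries

All spaces are real, and $\rightharpoonup$ stands for weak convergence. A *norming functional* of $z\neq0$ is a functional $f$ with $\|f\|=1$ and $\langle z,f\rangle=\|z\|$. A space is *smooth* if norming functionals are unique.

A *gauge* is a continuous, strictly increasing, unbounded function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. For $z\neq 0$, the duality mapping $J_\varphi z$ consists of the norming functionals of $z$ multiplied by $\varphi(\|z\|)$, and $J_\varphi0=0$. We write $J_p$ when $\varphi(t)=t^{p-1}$, and put $J=J_2$. We call $J_\varphi$ *weakly sequentially continuous* if it is single-valued and takes weakly convergent sequences to sequences converging weak\* to its value at the limit.

On an $\ell^p$-sum, $J_p$ acts coordinatewise. On a smooth space it is norm-to-weak\* continuous. Property $(H_N)$ clearly passes to closed subspaces.

A retraction $P$ of $C$ is *sunny* if $P(Px+t(x-Px))=Px$ whenever $x\in C$, $t\ge0$ and $Px+t(x-Px)\in C$. A retraction which is the restriction of a linear projection is sunny.

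**Lemma 2.1** (see [4, Lemma 2.3]). *Let $C$ be a convex subset of a smooth space. A retraction $P$ of $C$ onto $D$ is sunny and nonexpansive if and only if $\langle x-Px,J(u-Px)\rangle\le0$ for all $x\in C$ and $u\in D$.*

**Lemma 2.2** [18]. *Let $\{\lambda_n\}$ satisfy (2), and let $a_n,\varepsilon_n\ge0$ satisfy*
$$a_{n+1}\le(1-\lambda_{n+1})a_n+\lambda_{n+1}c_n+\varepsilon_n,$$
*where $\limsup c_n\le0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

**Lemma 2.3.** *Let $K$ be a nonempty bounded closed convex subset of a uniformly smooth Banach space. The common fixed points of finitely many commuting nonexpansive self-maps $S_1,\dots,S_N$ of $K$ form a nonempty sunny nonexpansive retract of $K$.*

*Proof.* For $N=1$ this is Reich's theorem [14]. The induction step is as in Bruck [3]. Let $R$ be a nonexpansive retraction of $K$ onto $K'=\bigcap_{k<N}Fix(S_k)$. Since $S_N(K')\subset K'$, we have $Fix(S_NR)=K'\cap Fix(S_N)$. Apply the case $N=1$ to $S_NR$. ∎

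The next observation, for which we claim no novelty, shows that nothing is lost by considering only the mappings $J_p$.

**Lemma 2.4.** *If $X$ is reflexive and some $J_\varphi$ is weakly sequentially continuous on $X$, then so is $J_p$ for some $1<p<\infty$.*

*Proof.* The space is smooth, so the claim is clear in finite dimensions. Otherwise take a unit vector $x$ and unit vectors $v_n\rightharpoonup0$. Along a subsequence, $\rho(s)=\lim\|x+sv_n\|$ exists for all $s\ge0$. The function $\rho$ is continuous and unbounded, and $\rho(0)=1$. Hence for each $r\ge1$ there are $z_n\rightharpoonup x$ with $\|z_n\|\to r$.

For $t>0$, pass to the limit in
$$J_\varphi(tz_n)=\frac{\varphi(t\|z_n\|)}{\varphi(\|z_n\|)}J_\varphi z_n .$$
This gives $\varphi(t)/\varphi(1)=\varphi(tr)/\varphi(r)$. So $\varphi/\varphi(1)$ is multiplicative on $(0,\infty)$. Being continuous and strictly increasing, it equals $t^{p-1}$ for some $p>1$. ∎

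**Lemma 2.5.** *Let $X_0$ be a separable Banach space, $\Gamma$ a linear subspace of $X_0^*$, and $L=\bigcap_{g\in\Gamma}\ker g$. There are $g_m\in\Gamma$ with $\|g_m\|\le1$ such that the continuous seminorm*
$$\nu(h)=\sum_{m=1}^\infty2^{-m}|\langle h,g_m\rangle|$$
*vanishes exactly on $L$. If $\{z_n\}$ is bounded and $\langle z_n,g_m\rangle\to0$ for each $m$, then $\nu(z_n)\to0$.*

*Proof.* The open sets $X_0\setminus\ker g$, with $g\in\Gamma$ and $\|g\|\le1$, cover $X_0\setminus L$. Take a countable subcover. The last assertion follows by dominated convergence. ∎

**Definition 2.1.** A Banach space $Y$ is *flat over* a closed subspace $X$ if there are $e,d\in Y$, linearly independent modulo $X$, such that

$$\|h+ae\|=\|h+ae+ad\|\le\|h+ae+sd\|\qquad(h\in X,\ a,s\in\mathbb R). \tag{4}$$

**Remark 2.1.** Suppose that $E$ is not strictly convex. Its unit sphere contains a segment $[e,e+d]$ with $d\ne0$. The convex function $s\mapsto\|e+sd\|$ equals $1$ on $[0,1]$, so it is at least $1$ everywhere. Hence $e,d$ are linearly independent and

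$$\|ae\|=\|ae+ad\|=|a|\le\|ae+sd\|\qquad(a,s\in\mathbb R). \tag{5}$$

Therefore $X\oplus_pE$ is flat over $X$ for every Banach space $X$. A smooth example of such an $E$ is the plane whose unit ball is the sum of a Euclidean disc and a symmetric segment. The use of a segment on the sphere to produce nonexpansive maps goes back to DeMarr's example of a nonconvex fixed point set [6].

## 3. Conditions on the Space Imposed by Strong Convergence

Call an admissible system of order $2$ an *obstruction* if there is $c>0$ such that $\|x_n-Py\|\to c$ for every $x_0\in C$ and every $\{\lambda_n\}$ satisfying (2). A space with $(H_2)$ contains no obstruction. The results of this section rest on the following construction.

**Proposition 3.1.** *Let $Y$ be flat over $X$, and let $X_0$ be a closed subspace of $X$. Let $Q$ be a linear projection of $X$, with $\|Q\|\le1$, onto a subspace $L\subset X_0$ of dimension at most one. Let $\{z_n\}\subset X_0$ be bounded with $\inf\|z_n\|>0$, and let $f_n\in X^*$ be a norming functional of $z_n$. Assume that*

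(a) *some continuous seminorm $\nu$ on $X_0$ vanishes exactly on $L$ and satisfies $\nu(z_n)\to0$;*

(b) *some $v\in X_0$ satisfies $Qv=0$ and $\liminf\langle v,f_n\rangle>0$.*

*Then $Y$ contains an obstruction in which $C$ is a cone, $D=L$, and $V_1,V_2,P$ are restrictions of linear projections. If $X$ is smooth, its iterates have no strongly convergent subsequence.*

*Proof.* Let $e,d$ be as in (4).

**Step 1. Normalization.** Dividing $z_n$ by its norm, we may assume that $\|z_n\|=1$. By the Hahn–Banach theorem, extend each $f_n$ to $Y$ with norm one. Since $Q$ has rank at most one, it extends in the same way to a projection of $Y$ onto $L$ with $\|Q\|\le 1$. Put
$$y=v+\nu(v)(e-Qe).$$
Then $Qy=0$. If $\nu$ is first multiplied by a sufficiently small positive constant, (b) gives $\liminf\langle y,f_n\rangle>0$. Passing to a subsequence, indexed by $n\ge0$, we may assume that
$$\langle y,f_n\rangle\to c>0,\qquad\sum_n\nu(z_n)<\infty .$$

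**Step 2. The set $C$ and the maps $V_1,V_2,P$.** The subspace $Y_0=X_0+\mathbb Re+\mathbb Rd$ is closed, and the components $h,a,s$ of $h+ae+sd\in Y_0$ depend continuously on this vector. By (4),
$$V_1(h+ae+sd)=h+ae,\qquad V_2(h+ae+sd)=h+ae+ad$$
are linear projections of norm one on $Y_0$. Both leave invariant the closed convex cone
$$C=\{h+ae+sd:\ h\in X_0,\ \nu(h)\le a,\ 0\le s\le a\}.$$

We claim that $D=L$. Indeed, a point of $C$ fixed by both maps has $s=0$ and $s=a$, and therefore $\nu(h)=0$. Conversely, $L\subset C$ and both maps fix $L$.

It follows that $P=Q|_C$ is a sunny nonexpansive retraction of $C$ onto $D$. Since $Qe\in L$, we have $\nu(v-\nu(v)Qe)=\nu(v)$. Thus $y\in C$ and $Py=0$.

**Step 3. The maps $T_n$.** Put
$$u_n=\frac{z_n+\nu(z_n)e}{\|z_n+\nu(z_n)e\|}\in C,\qquad\delta_n=\|u_n-z_n\|.$$
Then $\delta_n\le2\|e\|\nu(z_n)$, so $\sum\delta_n<\infty$. Writing $t^+=\max\{t,0\}$, define
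$$T_nx=\langle x,f_{n-1}\rangle^+u_n\qquad(x\in C,\ n\ge1).$$

We claim that the resulting system is admissible. Indeed, $T_n$ is a nonexpansive self-map of $C$ with $T_n0=0$, so $Py\in F$. Since $V_kz_n=z_n$, we have $\|u_n-V_ku_n\|\le2\delta_n$. Consequently
$$\|T_nx-V_kT_nx\|\le2\delta_n\|x\|\qquad(k=1,2),$$
which gives (3).

**Step 4.** We claim that $x_n-cz_n\to0$ for every $x_0\in C$ and every $\{\lambda_n\}$ satisfying (2). Indeed, by induction $\|x_n\|\le R:=\max\{\|x_0\|,\|y\|\}$. With $t_n=\langle x_n,f_n\rangle^+\in[0,R]$, the scheme reads
$$x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})t_nu_{n+1}. \tag{6}$$
Apply $f_{n+1}$ to (6). Since $|\langle u_{n+1},f_{n+1}\rangle-1|\le\delta_{n+1}$ and $|t^+-c|\le|t-c|$ for all real $t$, we obtain
$$|t_{n+1}-c|\le(1-\lambda_{n+1})|t_n-c|+\lambda_{n+1}|\langle y,f_{n+1}\rangle-c|+R\delta_{n+1}.$$
Lemma 2.2 gives $t_n\to c$, and the claim follows from (6). In particular, $\|x_n-Py\|\to c$.

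**Step 5.** Let $X$ be smooth and suppose that a subsequence of $\{x_n\}$ converges strongly. By Step 4, $z_{n_j}\to z$ for some unit vector $z$. By (a), $z\in L$, so $Qh=\langle h,f\rangle z$ on $X$, where $f$ is the unique norming functional of $z$. Smoothness gives $\langle v,f_{n_j}\rangle\to\langle v,f\rangle=0$, contrary to (b). ∎

**Theorem 3.1.** *Let $Y$ be flat over $X$, and suppose that $Y$ contains no obstruction. Then $X$ is smooth and reflexive, and it satisfies*

$$\text{if } z_n\rightharpoonup w \text{ in } X \text{ and } Jz_n\rightharpoonup g \text{ in } X^*,\text{ then } g \text{ is a scalar multiple of } Jw. \tag{W}$$

*Proof.* **Step 1.** Let $z_n\rightharpoonup w$ in $X$ with $\inf\|z_n\|>0$, and let $f_n$ be any norming functional of $z_n$. Let $f$ be any norming functional of $w$ if $w\ne0$, and let $f=0$ if $w=0$. We claim that
$$\langle v,f_n\rangle\to0\quad\text{for every }v\in\ker f. \tag{7}$$

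Indeed, suppose that this fails for some $v$. After passing to a subsequence and possibly changing the sign of $v$, we have $\liminf\langle v,f_n\rangle>0$. Let $X_0$ be the closed span of $v$, $w$ and the $z_n$. Lemma 2.5, applied to $\Gamma=\{g\in X_0^*:\langle w,g\rangle=0\}$, gives a seminorm $\nu$ which vanishes exactly on $L=\mathbb Rw$ and satisfies $\nu(z_n)\to0$. Put $Qh=\langle h,f\rangle w/\|w\|$ if $w\neq0$, and $Q=0$ otherwise. Proposition 3.1 now produces an obstruction, a contradiction.

**Step 2.** We claim that $X$ is smooth. Indeed, let $f,f'$ be norming functionals of $w\neq0$. Taking $z_n=w$ and $f_n=f'$ in (7), we get $\ker f\subset\ker f'$. Since $f$ and $f'$ agree at $w$, they are equal.

**Step 3.** We claim that $X$ is reflexive. Otherwise it has a separable nonreflexive closed subspace $X_0$. Choose $\zeta\in X_0^{**}\setminus X_0$ with $\|\zeta\|\le1$ and $v\in X_0$ with $\|v\|=3$. Let
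$$\Gamma=\{g\in X_0^*:\ \langle v,g\rangle+\zeta(g)=0\}.$$
A vector of $X_0$ annihilated by $\Gamma$ is a multiple of $v+\zeta$. As $v+\zeta\notin X_0$, that vector is zero. So Lemma 2.5 gives functionals $g_m\in\Gamma$ and a seminorm $\nu$ vanishing only at $0$.

By Goldstine's theorem, there are $b_n\in X_0$ with $\|b_n\|\le1$ and $|\langle b_n,g_m\rangle-\zeta(g_m)|<1/n$ for $m\le n$. Put $z_n=v+b_n$. Then $2\le\|z_n\|\le4$, and $\langle z_n,g_m\rangle\to0$ for each $m$. Hence $\nu(z_n)\to0$. Any norming functional $f_n$ of $z_n$ satisfies
$$\langle v,f_n\rangle=\|z_n\|-\langle b_n,f_n\rangle\ge1 .$$
Proposition 3.1, with $L=\{0\}$ and $Q=0$, again produces an obstruction.

**Step 4.** We claim that (W) holds. Indeed, let $z_n\rightharpoonup w$ and $Jz_n\rightharpoonup g$. If $\liminf\|z_n\|=0$, then $g=0$. Otherwise (7) applies after finitely many terms are dropped. It shows that $g$ vanishes on $\ker Jw$, so $g$ is a multiple of $Jw$. ∎

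We can now prove the converse of Theorem 1.1.

**Theorem 3.2.** *Let $1<p<\infty$, and let $E$ be a smooth finite-dimensional space which is not strictly convex. Let $X$ be any Banach space and put $Y=X\oplus_p\mathbb R\oplus_pE$. The following are equivalent:*

(i) *$X$ is reflexive and $J_p$ is weakly sequentially continuous on $X$;*

(ii) *$Y$ has $(H_N)$ for every $N$;*

(iii) *$Y$ has $(H_2)$;*

(iv) *$Y$ contains no obstruction.*

*The implication* (iv)$\Rightarrow$(i) *holds for every Banach space $E$ which is not strictly convex.*

*Proof.* Assume (i). Then $Y$ is reflexive. The mapping $J_p$ acts coordinatewise and is continuous on $\mathbb R\oplus_pE$, so it is weakly sequentially continuous on $Y$. Theorem 1.1 gives (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

Assume (iv). By Remark 2.1, $Y$ is flat over $X\oplus_p\mathbb R$. By Theorem 3.1, the latter space is smooth and reflexive and satisfies (W). In particular, $X$ is smooth and reflexive.

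Let $h_n\rightharpoonup h$ in $X$, and let $g$ be the weak limit of a subsequence of the bounded sequence $\{J_ph_n\}$. Put $z_n=(h_n,1)$, so that $z_n\rightharpoonup(h,1)$. Along a further subsequence, $\|z_n\|\to r\ge1$ and
$$Jz_n=\|z_n\|^{2-p}(J_ph_n,1)\rightharpoonup r^{2-p}(g,1).$$
By (W), the functional $(g,1)$ is a multiple of $(J_ph,1)$. Comparing second coordinates gives $g=J_ph$. Hence $J_ph_n\rightharpoonup J_ph$, which proves (i). ∎

**Remark 3.1.** By Lemma 2.4, a space $X$ satisfies the assumptions of Theorem 1.1 if and only if $X\oplus_p\mathbb R\oplus_pE$ has $(H_2)$ for some $1<p<\infty$. For fixed $p$, the spaces satisfying (i) form the largest class which is closed under $\ell^p$-sums with smooth finite-dimensional spaces and whose members all have $(H_2)$.

**Example 3.1.** Let $p\ne2$, let $E$ be a smooth plane which is not strictly convex, and put $Y=\ell^2\oplus_p\mathbb R\oplus_pE$. On $\ell^2$ we have $J_ph=\|h\|^{p-2}h$. If $\{b_n\}$ is orthonormal, then
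$$J_p(b_1+b_n)\rightharpoonup2^{(p-2)/2}b_1\ne J_pb_1 .$$
So $Y$ contains an obstruction. It is supplied by Proposition 3.1, and its iterates have no strongly convergent subsequence.

This space is uniformly smooth and has a Hilbert subspace of codimension three. If $(h_n,u_n)\rightharpoonup0$ in $\ell^2\oplus_p(\mathbb R\oplus_pE)$, then $u_n\to0$. Hence $J_p(h_n,u_n)\rightharpoonup0$, and
$$\limsup_n\|(h_n,u_n)+(h,u)\|^p=\big(\limsup_n\|h_n\|^2+\|h\|^2\big)^{p/2}+\|u\|^p .$$
The right side has a strict minimum at $(h,u)=0$, which is Opial's condition. Thus uniform smoothness, Opial's condition and weak sequential continuity of $J_p$ at zero do not together imply $(H_2)$.

The spaces $\ell^p$ are the examples offered in [4]. The next result singles them out among symmetric sequence spaces. If $\mathcal L$ has a normalized $1$-symmetric basis $\{b_i\}$, let $\mathcal L(E)$ be the space of sequences $(u_i)$ in $E$ for which $\sum\|u_i\|b_i$ converges, normed by the norm of this sum.

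**Corollary 3.1.** *Let $E$ be a smooth finite-dimensional space which is not strictly convex. Then $\mathcal L(E)$ has $(H_2)$ if and only if $\{b_i\}$ is isometrically the unit vector basis of $\ell^p$ for some $1<p<\infty$.*

*Proof.* The space $\ell^p(E)$ is reflexive and $J_p$ acts coordinatewise on it, so Theorem 1.1 applies.

Conversely, let $\mathcal L(E)$ have $(H_2)$, and take $e,d$ as in (5). Placing them in the first coordinate shows that $\mathcal L(E)$ is flat over $\{(0,t_1e,t_2e,\dots)\}$, which is an isometric copy of $\mathcal L$. So $\mathcal L$ is smooth and reflexive and satisfies (W).

Let $v\ne0$ be finitely supported, and let $v_n$ be its translate by $n$ places. By reflexivity, $v_n\rightharpoonup0$. Fix $m\ge2$. On $\mathcal L_m=\operatorname{span}\{b_1,\dots,b_m\}$, the function $\tau(x)=\frac12\|x+v_n\|^2$ does not depend on $n\ge m$. It is convex and differentiable, hence $C^1$. Its derivative at $x$ is the restriction of $J(x+v_n)$ for every $n\ge m$. By (W), this is a multiple of the restriction of $Jx$. The spheres of $\mathcal L_m$ about the origin are connected $C^1$ hypersurfaces with normal $Jx$ at $x$, so $\tau$ is constant on each of them.

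Applying this to each summand in turn, and using symmetry, we get
$$\|u+v\|=\big\|\,\|u\|b_1+\|v\|b_2\big\|$$
for disjoint finitely supported $u,v$. By density, the same holds for all disjoint $u,v$.

Bohnenblust's theorem [10, Theorem 1.b.7] says that a Banach lattice of dimension at least three, in which the norm of a disjoint sum depends only on the norms of the two summands, is an abstract $L_p$-space with $1\le p<\infty$ or an abstract $M$-space. Reflexivity leaves only $\ell^p$ with $1<p<\infty$. ∎

The independence of $\lim\|x+v_n\|$ from the direction of $x$, used in this proof, is an instance of Kalton's property (M) [9]. Condition (W) may be viewed as a differential relative of that property.

## 4. Strong Convergence by Imposing Other Conditions

We now show that the failure of convergence in a uniformly smooth space requires both noncommuting maps and a segment on the sphere. We also show that, under Opial's condition, the conclusions of Theorem 3.1 are sufficient for convergence in $X$.

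The methods of Theorem 4.1 are standard. The minimization in Step 2 follows Reich [14], the averaging in Step 3 is Bruck's [2], and Steps 1, 4 and 5 follow [4]. We claim no novelty for case (b), or for $N=1$ in case (a).

**Theorem 4.1.** *Consider an admissible system of order $N$ in $X$. Let $x_0\in C$ and let $\{\lambda_n\}$ satisfy (2). Then $x_n\to Py$ in each of the following cases:*

(a) *$X$ is uniformly smooth and $V_1,\dots,V_N$ commute;*

(b) *$X$ is uniformly smooth and strictly convex;*

(c) *$X$ is smooth and reflexive, and satisfies Opial's condition and* (W).

*Proof.* Write $q=Py$.

**Step 1.** Let $r=\max\{\|x_0-q\|,\|y-q\|\}$. All the maps $T_n,V_k,P$ fix $q$, so they leave $\{x\in C:\|x-q\|\le r\}$ invariant. Replacing $C$ by this set, we may assume that $C$ is bounded. Then $x_{n+1}-T_{n+1}x_n\to0$, and (3) gives
$$x_n-V_kx_n\to0\qquad(k=1,\dots,N). \tag{8}$$
Steps 2–4 show that every sequence in $C$ satisfying (8) also satisfies
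$$\limsup_{n\to\infty}\langle y-q,J(x_n-q)\rangle\le0. \tag{9}$$

**Step 2.** Assume (a). Let $\mathcal U$ be a free ultrafilter on the positive integers. The ultrapower $\tilde X\supset X$ is uniformly smooth, and its duality mapping is given by $\langle[v_n],J[u_n]\rangle=\lim_{\mathcal U}\langle v_n,Ju_n\rangle$. The classes of sequences in $C$ form a bounded closed convex set $\tilde C$. On it, the $V_k$ induce commuting nonexpansive maps. By Lemma 2.3, there is a sunny nonexpansive retraction of $\tilde C$ onto their common fixed point set $\tilde D$. Let $\tilde q$ be the image of $y$ under this retraction. By Lemma 2.1,
$$\langle y-\tilde q,J(\tilde u-\tilde q)\rangle\le0\qquad(\tilde u\in\tilde D). \tag{10}$$

We claim that $\tilde q=q$. Indeed, since $X$ is reflexive, the points of $C$ nearest to $\tilde q$ form a nonempty closed convex set. This set is invariant under each $V_k$, because $\tilde q\in\tilde D$. By Lemma 2.3, it contains a point $b\in D$. Differentiating $\frac12\|b+t(y-b)-\tilde q\|^2$ at $t=0^+$ gives
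$$\langle y-b,J(\tilde q-b)\rangle\le0 .$$
Adding (10) with $\tilde u=b$, we obtain $\|\tilde q-b\|^2\le0$. So $\tilde q=b\in D$. Now add (10) with $\tilde u=q$ to the inequality $\langle y-q,J(b-q)\rangle\le0$ from Lemma 2.1. This gives $b=q$.

By (8), $[x_n]\in\tilde D$. Hence (10) yields $\lim_{\mathcal U}\langle y-q,J(x_n-q)\rangle\le0$. Since $\mathcal U$ is arbitrary, (9) follows.

**Step 3.** Assume (b), and put $V=\frac1N\sum_kV_k$. If $Vx=x$, then $x-q$ is the average of the vectors $V_kx-q$, whose norms are at most $\|x-q\|$. By strict convexity, $x\in D$. Thus $Fix(V)=D$, while $x_n-Vx_n\to0$ by (8). Apply Step 2 to the single map $V$.

**Step 4.** Assume (c). Take a subsequence $z_j=x_{n_j}-q$ realizing the upper limit in (9), with $z_j\rightharpoonup w$ and $Jz_j\rightharpoonup g$. Under Opial's condition each $I-V_k$ is demiclosed at zero (see [4, Lemma 2.1]), so $q+w\in D$. By (W), $g=\alpha Jw$ for some real $\alpha$.

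If $w=0$, then $g=0$ and (9) holds. Otherwise, the inequality $\|z_j\|^2\le\|z_j-w\|^2+2\langle w,Jz_j\rangle$ and Opial's condition give $\langle w,g\rangle>0$. Hence $\alpha>0$, and Lemma 2.1 gives $\langle y-q,g\rangle=\alpha\langle y-q,Jw\rangle\le0$.

**Step 5.** Since $q\in F$, the subdifferential inequality for the squared norm gives
$$\|x_{n+1}-q\|^2\le(1-\lambda_{n+1})\|x_n-q\|^2+2\lambda_{n+1}\langle y-q,J(x_{n+1}-q)\rangle .$$
By (9) and Lemma 2.2, $x_n\to q$. ∎

For the following Lebesgue–Bochner spaces, Theorem 1.1 and Theorem 4.1(b) account for every space with $(H_2)$.

**Theorem 4.2.** *Let $Z$ be a uniformly smooth Banach space, let $1<p<\infty$, and let $\mu$ be a $\sigma$-finite measure with $\dim L^p(\mu)\ge3$. For $Y=L^p(\mu;Z)$, the following are equivalent:*

(i) *$Y$ has $(H_N)$ for every $N$;*

(ii) *$Y$ has $(H_2)$;*

(iii) *$Y$ is strictly convex, or $J_p$ is weakly sequentially continuous on $Y$.*

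*If $\mu$ is Lebesgue measure on $[0,1]$, these conditions hold if and only if $Z$ is strictly convex.*

*Proof.* The space $Y$ is uniformly smooth, by Day's theorem on uniform convexity of Lebesgue–Bochner spaces [5] and duality. It is strictly convex exactly when $Z$ is. So (iii)$\Rightarrow$(i) follows from Theorems 1.1 and 4.1, and (i)$\Rightarrow$(ii) is trivial.

Assume (ii), and suppose that $Z$ is not strictly convex. A partition of the measure space into three sets of positive measure gives $Y=Y_1\oplus_pY_2\oplus_pY_3$, where each summand contains an isometric copy of $Z$. For each $i$, the space $Y$ therefore contains $Y_i\oplus_p\mathbb R\oplus_pZ$, and this subspace inherits $(H_2)$. By the last assertion of Theorem 3.2, $J_p$ is weakly sequentially continuous on each $Y_i$, and hence on $Y$. This proves (iii).

It remains to show that weak sequential continuity of $J_p$ on $L^p([0,1];Z)$ forces $Z$ to be strictly convex. Let $r_n$ be the Rademacher functions and let $u,v\in Z$. Then
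$$u+r_nv\rightharpoonup u,\qquad J_p(u+r_nv)\rightharpoonup\tfrac12\big(J_p(u+v)+J_p(u-v)\big).$$
Thus $J_p$ preserves midpoints on $Z$. Since $J_p0=0$, it is additive. If $[e,e+d]$ lies on the unit sphere of $Z$, the norming functional of its midpoint also norms both endpoints. So $J_p(e+d)=J_pe$. Additivity gives $J_pd=0$, and hence $d=0$. ∎

Our last example shows that convergence can fail even when $C$ is the whole space, $F=D$, and all the maps are linear.

**Example 4.1.** Let $1<p<\infty$ with $p\neq2$. Let $E$ be a smooth plane containing vectors $e,d$ as in Remark 2.1. Choose a total sequence $g_m\in L^p[0,1]^*$ with $\|g_m\|\le2^{-m}$. Then $Kh=(\langle h,g_m\rangle)_m$ defines an injective compact operator from $L^p[0,1]$ to $\ell^p$. Give $Y=L^p[0,1]\times\ell^p$ the equivalent norm
$$\|(h,s)\|^p=\|h\|_p^p+\sum_m\|(Kh)_me+s_md\|^p .$$
The space $Y$ is isometric to a closed subspace of $L^p[0,1]\oplus_p\ell^p(E)$, so it is uniformly smooth. By (5),
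$$V_1(h,s)=(h,0),\qquad V_2(h,s)=(h,Kh)$$
are projections of norm one. Since $K$ is injective, $D=\{0\}$. Take $C=Y$ and $P=0$.

We use oscillating functions of the kind employed by Opial [13]. Let $\xi$ have period one and equal $2$ on $[0,\frac13)$ and $-1$ on $[\frac13,1)$. Put $h_n(t)=\xi((n+1)t)$ for $n\geq 0$. Then $h_n\rightharpoonup0$, so $Kh_n\to0$, whereas $\int_0^1J_ph_n=(2^{p-1}-2)/3$. Define
$$u_n=\frac{(h_n,0)}{\|(h_n,0)\|},\qquad T_nx=\langle x,Ju_{n-1}\rangle u_n,\qquad y=(\mathbf 1,0),$$
where $\mathbf 1$ is the constant function.

Each $T_n$ is linear and has norm one. Since $V_1u_n=u_n$ and $u_n-V_2u_n\to0$, condition (3) holds. It implies $F\subset D$, so $F=D=\{0\}$ and the system is admissible. Moreover,
$$\langle y,Ju_n\rangle=\frac{\int_0^1J_ph_n+\langle K\mathbf 1,J_pKh_n\rangle}{\|(h_n,0)\|^{p-1}}\ \longrightarrow\ c:=\frac{2^{p-1}-2}{3\|\xi\|_p^{p-1}}\ne0 .$$
The numbers $t_n=\langle x_n,Ju_n\rangle$ satisfy
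$$t_{n+1}=\lambda_{n+1}\langle y,Ju_{n+1}\rangle+(1-\lambda_{n+1})t_n .$$
By Lemma 2.2, $t_n\to c$, and therefore $x_n-cu_n\to0$. For every starting point and every sequence satisfying (2), the iterates converge weakly to $Py=0$, while $\|x_n\|\to|c|>0$.
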